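\documentclass[reprint,amsmath,amssymb,aps,physrev]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{restate}[2]{%
  \par\noindent\textbf{#1 \ref{#2}. }\itshape}{\par\medskip}

\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Permutation Symmetry Makes Quantum Fourier Models Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum Fourier model (QFM) with a bounded observable reaches only an exponentially small multiple of some bounded functions on its own spectrum. We determine when permutation symmetry removes this obstruction. For any encoding of \(m\) data points, we prove that every permutation-invariant output is a combination of products of one-point overlaps, with total weight at most the observable norm times the number \(N\) of frequency orbits. For Pauli encoding with \(L\) layers, one fixed equivariant circuit outputs exactly every real symmetric trigonometric polynomial that has degree \(L\) in each variable and is bounded by one, with an observable of norm at most \(N=\binom{m+2L}{2L}\). The best possible norm is subexponential in \(m\) if and only if \(L=o(m)\), whereas without symmetry it is exponential for every \(L\). The same normal form gives a random circuit with one control qubit whose variance is within a factor \(2N^2\) of the optimum for all symmetrized coefficients at once, and it identifies the exponential rate of that optimum. Finally, at fixed degree and accuracy, one circuit with polylogarithmically many layers approximates all bounded symmetric targets with observables of norm one. Without symmetry, such a circuit needs \(\Omega(\sqrt m)\) layers.
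\end{abstract}

\maketitle

\section{Introduction}

Many learning tasks take an unordered collection as input. The energy of identical particles does not depend on how they are numbered, and the class of a point cloud does not depend on the order of its points. Geometric quantum machine learning (GQML) builds such invariances into parameterized circuits \cite{Larocca2022,Meyer2023,Nguyen2024}. For a data re-uploading circuit \cite{Perez2020}, the output is a finite Fourier series whose spectrum is fixed by the encoding \cite{Schuld2021}, and the circuit is called a quantum Fourier model (QFM) \cite{Mhiri2025}. This paper determines which permutation-invariant functions a QFM can output, up to a factor equal to the number of frequency orbits.

The spectrum alone does not settle what a model can express, because the number of shots grows with the square of the observable norm. With a bounded observable, Fourier coefficients can be exponentially small for random parameters, which is called \textit{vanishing expressivity} \cite{Mhiri2025}. They can even be exponentially small for all parameters when the first upload acts on a product state \cite{Sulimov2026}. Wang, Lisser, Sreekumar, and Toffano \cite{Wang2026} proposed symmetry as a remedy. They grouped frequencies into orbits and showed that, for 2-design layers, the coefficient variances add along each orbit. They also pointed out that this gain comes from the normalization of the orbit basis and leaves the variance of the model no larger. It therefore remained open whether symmetry improves expressivity in a sense that does not depend on a basis. Earlier guarantees for permutation-equivariant circuits concern other properties, namely trainability \cite{Schatzki2024}, the unitaries they generate \cite{Kazi2023}, and classical simulation \cite{Anschuetz2023,Chang2026}.

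We measure expressivity by the smallest observable norm needed to output a given function. In one variable, quantum signal processing realizes every bounded trigonometric polynomial without loss \cite{Yu2022,Motlagh2024}. In several variables, its direct analogue reaches a restricted family \cite{Rossi2022}. Jing \textit{et al.} \cite{Jing2026} recently realized every multivariate polynomial with the least possible number of queries. Their normalization is a sum over Fourier components, which can be exponential in the number of variables even for bounded symmetric targets. Constant normalization is available with more queries in a block-encoding model \cite{CWang2026}.

Our first contribution is a \textit{product normal form} that holds for every encoding. Whatever its entangling layers and ancillas, an invariant QFM is a combination of functions \(p(x_1)\cdots p(x_m)\), where \(p\) is the overlap of two one-point circuits. The total weight exceeds the observable norm by at most the number of frequency orbits. One ingredient is the Christensen--Sinclair factorization \cite{Christensen1987}, which Arunachalam, Bri\"et, and Palazuelos \cite{ABP2019} brought into quantum query complexity. The other is a resolution of the identity on symmetric tensors over a complex normed space. For Hilbert spaces it is the coherent-state formula behind the postselection technique \cite{Christandl2009,Harrow2013}, and in general it is a form of the Cauchy--Fantappi\`e--Leray formula \cite{Leray1959,Andersson2004}. The closest tensor-norm result is due to Finski \cite{Finski2022}, who showed that the injective and projective norms of complex symmetric tensors agree up to a subexponential factor; see also Ref.~\cite{Dimant2019}.

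The normal form shows that symmetry gives an exponential gain. With Pauli encoding and a fixed number of layers, every bounded symmetric function on the spectrum is output with polynomial observable norm. We refer to this property as \textit{completeness}. Without symmetry an exponential norm is necessary, as follows from Varopoulos' counterexample to von Neumann's inequality \cite{Varopoulos1974}. We embed that counterexample in symmetric polynomials and show that an exponential norm returns exactly when the number of layers becomes linear in the number of variables. We then turn to the statistic studied in Ref.~\cite{Wang2026}. We find the largest variance that any circuit ensemble can give to a symmetrized coefficient, and one ensemble that attains it for all coefficients, both up to powers of the number of orbits.

Finally, we remove the polynomial observable norm at the price of polylogarithmically many layers and a small uniform error. This step rests on a stability theorem for symmetric polynomials. At fixed degree, every bounded symmetric trigonometric polynomial is determined to any fixed accuracy by polylogarithmically many sums over the data points, each known only to inverse polylogarithmic precision.

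Section~\ref{sec:framework} defines the models and their cost. Section~\ref{sec:normal} presents the normal form and its consequences for completeness and coefficient variance. Section~\ref{sec:bounded} treats observables of norm one and compares resources. The proofs are collected in the appendices.

\section{Expressivity Framework}
\label{sec:framework}

The input \(\bm x=(x_1,\ldots,x_m)\) consists of \(m\) points of a Euclidean space. Each point has a \(d\)-dimensional register, on which layer \(l\) acts by \(e^{(l)}(x)|a\rangle=e^{-ix\cdot\lambda^{(l)}_a}|a\rangle\). A QFM with \(L\) layers outputs
\begin{equation}
\label{eq:qfm}
\begin{aligned}
f(\bm x)&=\langle0|U(\bm x)^\dagger\hat O\,U(\bm x)|0\rangle,\\
U(\bm x)&=W^{(L+1)}E^{(L)}(\bm x)\cdots W^{(2)}E^{(1)}(\bm x)W^{(1)},\\
E^{(l)}(\bm x)&=e^{(l)}(x_1)\otimes\cdots\otimes e^{(l)}(x_m)\otimes I.
\end{aligned}
\end{equation}
The identity acts on any finite number of ancillas, and the trainable layers \(W^{(l)}\) are arbitrary unitaries. The output has the form \(f=\sum_{\bm\omega\in\Omega}c_{\bm\omega}e^{-i\bm x\cdot\bm\omega}\) with \(\Omega=\Lambda^m\), where \(\Lambda\) is the set of sums \(\sum_l(\lambda^{(l)}_{a_l}-\lambda^{(l)}_{a'_l})\). The main example is the \textit{Pauli encoding} of scalar points, \(e^{(l)}(x)=R_Z(x)=e^{-ixZ/2}\), for which \(\Lambda=\{-L,\ldots,L\}\).

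Let \(H\) be a finite orthogonal group acting on one point. We assume that it permutes the eigenvalue vectors of each layer, counted with multiplicity, which is the redundancy-preservation condition of Ref.~\cite{Wang2026}. Our symmetry group is \(\mathcal S=H^m\rtimes S_m\). Trivial \(H\) gives the symmetric group \(S_m\), and \(H=\{\pm1\}\) gives the hyperoctahedral group \(B_m\). If \(H\) has \(s\) orbits in \(\Lambda\), the number of frequency orbits of \(\mathcal S\) in \(\Omega\) is
\begin{equation}
\label{eq:N}
N=\binom{m+s-1}{m}.
\end{equation}
For Pauli encoding, \(s=2L+1\) for \(S_m\) and \(s=L+1\) for \(B_m\). As in Ref.~\cite{Wang2026}, \(\mathcal Af\) denotes the average of \(f\) over \(\mathcal S\), and \(a_{\bm\nu}=\sum_{\bm\omega\in[\bm\nu]}c_{\bm\omega}\) is the symmetrized coefficient of the orbit \([\bm\nu]\).

\begin{definition}[Cost]
\label{def:cost}
Fix the encoding layers. The cost \(\|f\|_Q\) of a real function with spectrum in \(\Omega\) is the infimum of the operator norm \(\|\hat O\|\) over all QFMs that output \(f\).
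\end{definition}

An ancilla can choose between two circuits, so the cost satisfies the triangle inequality. Elements of \(\mathcal S\) act on the encoding by unitary conjugations, which the trainable layers can absorb. Hence \(\|\mathcal Af\|_Q\le\|f\|_Q\), and our results also cover models made invariant by twirling \cite{Nguyen2024} or by randomized encoding \cite{Wang2026}. Clearly \(\|f\|_\infty\le\|f\|_Q\), where \(\|f\|_\infty=\sup|f|\).

\begin{definition}[Overlap]
\label{def:overlap}
An overlap is a function \(p(x)=\langle\psi_0(x)|\psi_1(x)\rangle\) of one point, where \(\psi_0\) and \(\psi_1\) are prepared by two circuits as in Eq.~\eqref{eq:qfm} with \(m=1\). Their ancillas are called the workspace of the point.
\end{definition}

Let a control qubit in the state \(|+\rangle\) choose which of the two circuits is run on all \(m\) points. Measuring this qubit in the equatorial plane is a Hadamard test with output
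\begin{equation}
\label{eq:hadamard}
\Re\bigl(e^{i\vartheta}p^{\otimes m}\bigr),\qquad
p^{\otimes m}(\bm x):=\prod_{j=1}^m p(x_j),
\end{equation}
where the phase \(\vartheta\) is arbitrary. This function has cost at most one. Using different overlaps on different points gives every \(\cos(\bm\omega\cdot\bm x+\vartheta)\), so the cost is always finite.

For a linear functional \(w\) on one-point functions, let \(w^{\otimes m}(f)\) be the number obtained by applying \(w\) in each variable. The next lemma shows that these numbers bound the cost from below, however entangled the circuit is.

\begin{lemma}[Overlap norm]
\label{lem:overlap}
The overlaps form the closed unit ball of a norm \(\|\cdot\|_{\ov}\) on the complex functions with spectrum in \(\Lambda\). If \(w\) has dual norm at most one, then \(|w^{\otimes m}(f)|\le\|f\|_Q\). For Pauli encoding, \(\|p\|_{\ov}=\|p\|_\infty\) and no workspace is needed.
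\end{lemma}

Appendix~\ref{app:overlap} contains the proof.

\section{Product Normal Form}
\label{sec:normal}

This section shows that the lower bound in Lemma~\ref{lem:overlap} is nearly attained for invariant functions. We state the normal form, use it to compare cost with the supremum norm, and then apply it to coefficient variances.

\subsection{Product decomposition}

Let \(Y\) be the \(s\)-dimensional space of complex \(H\)-invariant functions with spectrum in \(\Lambda\), equipped with the overlap norm. The complex \(\mathcal S\)-invariant functions with spectrum in \(\Omega\) are exactly the symmetric tensors in \(Y^{\otimes m}\). On them we define the \textit{product norm}
\begin{equation}
\|F\|_\times=\max\bigl\{|w^{\otimes m}(F)|:\ w\in Y^*,\ \|w\|\le1\bigr\}.
\end{equation}
This maximum is over \(s\) complex parameters, whatever the value of \(m\).

\begin{theorem}[Product normal form]
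\label{thm:normal}
There are at most \(2N^2+1\) triples \((\pi_t,p_t,w_t)\), where \(\pi\) is a probability vector, \(p_t\in Y\) is an overlap, and \(\|w_t\|\le1\), such that every \(\mathcal S\)-invariant \(F\) with spectrum in \(\Omega\) satisfies
\begin{equation}
\label{eq:normal}
F=N\sum_t\pi_t\,\theta_t\,p_t^{\otimes m},\qquad \theta_t=w_t^{\otimes m}(F).
\end{equation}
One fixed circuit, whose trainable layers commute with all permutations of the points, outputs every real invariant \(f\) on this spectrum with an observable of norm at most \(N\|f\|_\times\). In particular,
\begin{equation}
\label{eq:equivalence}
\|f\|_\times\le\|f\|_Q\le N\|f\|_\times .
\end{equation}
\end{theorem}

Appendix~\ref{app:normal} derives Eq.~\eqref{eq:normal}. The circuit runs the Hadamard tests for all \(t\) in superposition. Write \(p_t=\langle\psi_{t,0}|\psi_{t,1}\rangle\). A control register starts in \(\sum_{t,b}\sqrt{\pi_t/2}\,|t,b\rangle\), and each trainable layer applies the same controlled gate to every point. The final state and the observable are
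\begin{equation}
\label{eq:hub}
\begin{aligned}
|\Psi(\bm x)\rangle&=\sum_{t}\sum_{b=0}^1\sqrt{\pi_t/2}\;|t,b\rangle\bigotimes_{j=1}^m|\psi_{t,b}(x_j)\rangle,\\
\hat O&=N\sum_t|t\rangle\langle t|\otimes\bigl(\theta_t|0\rangle\langle1|+\bar\theta_t|1\rangle\langle0|\bigr).
\end{aligned}
\end{equation}
Only the observable depends on \(f\), and it does so linearly. For Pauli encoding, the circuit uses \(m+O(\log N)\) qubits and \(O(mN^2)\) one- and two-qubit gates per layer. Thus permutation-equivariant layers reproduce the group average of an arbitrary circuit, with no additional uploads and a loss of at most \(N\) in the observable norm.

It is essential that the overlaps are complex. For Pauli encoding with \(L=1\), a real \(p\) with \(|p|\le1\) has first Fourier coefficient at most \(1/2\) in modulus. A combination of real products therefore needs weight at least \(2^{m-1}\) to give \(\cos(x_1+\cdots+x_m)\), which has cost one.

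Some power of \(N\) is also necessary in Eq.~\eqref{eq:normal}. Take Pauli encoding, \(L=1\), and \(B_m\), with \(N=m+1\) a power of two. Let \(\sigma_0,\ldots,\sigma_m\) be the Rudin--Shapiro signs, so that \(|\sum_k\sigma_kz^k|\le\sqrt{2N}\) for \(|z|=1\) \cite{Rudin1959}. Prepare \(|+\rangle^{\otimes m}\), encode, measure each qubit in the \(X\) basis, and output \(\sigma_k\) when \(k\) outcomes are negative. Let \(\bm x^{(k)}\) have \(k\) entries \(\pi\) and all others zero. The functional \(F\mapsto\sum_k\sigma_kF(\bm x^{(k)})\) equals \(N\) on this model, and its modulus is at most \(\sqrt{2N}\) on every \(p^{\otimes m}\) with \(|p|\le1\). The weight is therefore at least \(\sqrt{N/2}\).

The theorem does not give the \(p_t\) in closed form. However, any \((2mN)^{-1}\)-net of the unit ball of \(Y\) supplies a decomposition of weight at most \(2N\|F\|_\times\). Indeed, rounding each \(p_t\) to the net leaves a residual with at most half the product norm, and one can iterate. For a fixed encoding, the net has polynomial size.

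\subsection{Completeness}
\label{sec:completeness}

Let \(K_{\mathcal S}\) be the largest cost of a real \(\mathcal S\)-invariant function with spectrum in \(\Omega\) and \(\|f\|_\infty\le1\). Let \(K_0\) be the same quantity with no invariance imposed. These constants measure how far a QFM is from representing all bounded functions on its spectrum.

\begin{theorem}[Completeness of Pauli encoding]
\label{thm:complete}
For Pauli encoding and all \(m,L\ge1\),
\begin{gather}
K_{S_m}\le\binom{m+2L}{2L},\qquad K_{B_m}\le\binom{m+L}{L},\label{eq:upper}\\
K_0\ge\tfrac12(6/5)^{\lfloor m/3\rfloor},\label{eq:lower0}\\
K_{S_m}\ge\tfrac12(1.05)^{\lfloor\min(m,\,L/500)/3\rfloor}.\label{eq:lowersym}
\end{gather}
Consequently, \(K_{S_m}=e^{o(m)}\) if and only if \(L=o(m)\).
\end{theorem}

Appendix~\ref{app:complete} contains the proof. The upper bounds are achieved by the circuit in Eq.~\eqref{eq:hub}. The number of layers is optimal, since fewer layers do not generate the frequency \(L\). Normalizing by a sum of Fourier coefficients cannot give Eq.~\eqref{eq:upper}. For example, \(\Re\prod_j[(1+i\cos x_j)/\sqrt2]\) is \(B_m\)-invariant and bounded by one, but it has \(\sum_{\bm\omega}|c_{\bm\omega}|=2^{m/2-1}\).

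The lower bounds persist under approximation. Suppose that every function in one of these classes could be approximated within \(1/2\) at cost \(C\). We may average the approximant over the group, so the residual has the same spectrum and symmetry. Iterating on the residual then bounds the corresponding constant by \(2C\).

For other encodings, the growth of \(K_{\mathcal S}\) is decided by a problem about one point.

\begin{proposition}[General encodings]
\label{prop:general}
Let \(\kappa\) be the maximum of \(\|p\|_{\ov}\) over \(p\in Y\) with \(\|p\|_\infty\le1\). Then
\begin{equation}
\tfrac12\kappa^m\le K_{\mathcal S}\le N\kappa^m .
\end{equation}
\end{proposition}

This is also proved in Appendix~\ref{app:complete}. A fixed encoding is thus complete exactly when \(\kappa=1\). The exponential encoding \(e^{(l)}(x)=R_Z(3^{l-1}x)\) \cite{Shin2023} fails this test for \(L\ge2\). An overlap stays bounded by one when the layers receive independent angles \(y_l\). By uniqueness of balanced ternary expansions, \(\cos x-\cos3x\) then becomes \(\cos y_1-\cos y_2\). Its overlap norm is at least \(2\), while its supremum is \(8/(3\sqrt3)\). Hence \(\kappa\ge3\sqrt3/4\) for both \(S_m\) and \(B_m\). Exponential encoding generates a given spectrum with fewer layers, but it makes some bounded invariant targets exponentially more expensive.

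\subsection{Optimal coefficient variance}

Let \(\mathcal L\) be a complex linear functional on invariant functions, such as a symmetrized coefficient, a value, or a derivative at some input. Define
\begin{equation}
V_{\max}(\mathcal L)=\max\bigl\{|\mathcal L(f)|^2: f=\mathcal Af,\ \|f\|_Q\le1\bigr\}.
\end{equation}
Every ensemble of QFMs with \(\|\hat O\|\le1\) satisfies \(\Var\mathcal L(\mathcal Af)\le V_{\max}(\mathcal L)\), and a random sign on a maximizer shows that this bound is sharp. The ratio of a variance to \(V_{\max}\) does not depend on the normalization of the orbit basis.

Without symmetry, no ensemble keeps all of these ratios large. Every \(c_{\bm\omega}\) can reach modulus \(1/2\) at cost one, whereas Parseval's identity gives \(\sum_{\bm\omega}\Var(c_{\bm\omega})\le1\). Some ratio is therefore at most \(4/|\Omega|\), which is exponentially small. With symmetry, the number of orbits replaces the size of the spectrum.

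\begin{corollary}[A simultaneously optimal ensemble]
\label{cor:ensemble}
Draw \(t\) from \(\pi\) and \(\vartheta\) uniformly, and let \(f=\Re(e^{i\vartheta}p_t^{\otimes m})\) be the output of the Hadamard test. Then, for every \(\mathcal L\),
\begin{equation}
\Var\mathcal L(f)\ge\frac{V_{\max}(\mathcal L)}{2N^2}.
\end{equation}
\end{corollary}

The optimum itself has a one-point formula. Let \(\tau(o)\) be the fraction of entries of \(\bm\nu\) that lie in the \(H\)-orbit \(o\subset\Lambda\). For \(p\in Y\) with Fourier coefficients \(\hat p_\lambda\), set \(q_p(o)=\sum_{\lambda\in o}|\hat p_\lambda|^2\), and define
\begin{equation}
I(\tau)=\min_{p\in Y,\ \|p\|_{\ov}\le1}\ \sum_o\tau(o)\log\frac{\tau(o)}{q_p(o)}.
\end{equation}

\begin{corollary}[Largest symmetrized coefficient]
\label{cor:rate}
For every frequency orbit,
\begin{equation}
\frac{e^{-mI(\tau)}}{4N}\le\frac{V_{\max}(a_{\bm\nu})}{|[\bm\nu]|}\le N^2e^{-mI(\tau)}.
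\end{equation}
Moreover, \(I(\tau)>0\) unless \(\tau\) is concentrated on a single \(H\)-orbit of size one.
\end{corollary}

Appendix~\ref{app:variance} proves both corollaries. The quantity \(|a_{\bm\nu}|^2/|[\bm\nu]|\) is the mean square of the component of an invariant function on the orbit. This mean square is therefore exponentially small for most fixed types \(\tau\), whatever circuit is used. For Pauli encoding, both corollaries remain true when \(V_{\max}\) is taken over all invariant functions on the spectrum with \(\|f\|_\infty\le1\). The decay that remains is then forced by boundedness alone.

As an example, take Pauli encoding, \(L=1\), \(B_m\), and the orbit with \(k\ge1\) nonzero entries. Here \(mI(\tau)=k\log2\), so our ensemble gives
\begin{equation}
\frac{\Var(a_{\bm\nu})}{|[\bm\nu]|}\ge\frac{2^{-k}}{8(m+1)^3}.
\end{equation}
Averaging a circuit with 2-design layers on \(m\) qubits gives at most \(2^{-k}4^{-m}\). The calculation is in Appendix~\ref{app:variance}.

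\section{Bounded Observables}
\label{sec:bounded}

The previous section used the least possible number of layers and paid a polynomial observable norm. We now keep the norm at one and allow more layers. Throughout this section the encoding is the Pauli encoding. Let \(\mathcal F_{m,D}\) be the set of real \(S_m\)-invariant trigonometric polynomials with degree at most \(D\) in each variable and \(\|f\|_\infty\le1\).

\subsection{Stability under collective statistics}

The \textit{collective statistics} of an input are its total phase \(\sum_jx_j\) modulo \(2\pi\) and its power sums
\begin{equation}
X_a(\bm x)=\sum_{j=1}^me^{iax_j},\qquad a=1,2,\ldots .
\end{equation}

\begin{theorem}[Stability]
\label{thm:stability}
For every \(D\ge1\) there is a constant \(C\) with the following property. Let \(m\ge2\), \(0<\varepsilon\le1/2\), and \(\ell=\log(m/\varepsilon)\). Suppose that the total phases of \(\bm x\) and \(\bm x'\), and their power sums of all orders \(a\le C\ell^3\), differ by at most \(\varepsilon/(C\ell^{2D+3})\). Then \(|f(\bm x)-f(\bm x')|\le\varepsilon\) for every \(f\in\mathcal F_{m,D}\).
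\end{theorem}

Appendix~\ref{app:stability} contains the proof. A direct use of Eq.~\eqref{eq:normal} would lose a factor \(N\) and require inverse polynomial precision. We instead show that the difference between the two evaluations acts, up to a negligible error, on only \(O(\ell)\) of the points. The factor lost is then the number of orbits for those points.

The theorem is also a statement about classical models. Up to error \(\varepsilon\), every function in \(\mathcal F_{m,D}\) is a Deep Sets model \cite{Zaheer2017} with \(O(\ell^3)\) pooled features. These features do not depend on the function, and they tolerate errors of order \(\varepsilon/\ell^{2D+3}\).

\subsection{Construction and resource comparison}

Entangled probes estimate a sum over many registers far more precisely than separate measurements do \cite{Eldredge2018}. In our setting, the Hadamard test with \(p(x)\approx e^{it\cos ax}\) measures \(t\Re X_a\) modulo \(2\pi\). Phase estimation \cite{Kitaev1995} then reaches the precision required by Theorem~\ref{thm:stability}.

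\begin{theorem}[Observables of norm one]
\label{thm:bounded}
Fix \(D\ge1\), and let \(m\ge2\) and \(0<\varepsilon\le1/2\). There is one permutation-equivariant circuit with
\begin{equation}
\label{eq:layers}
L=O\bigl(\varepsilon^{-1}\log^{2D+10}(m/\varepsilon)\bigr)
\end{equation}
layers that approximates every \(f\in\mathcal F_{m,D}\) uniformly within \(\varepsilon\), using an observable of norm at most one that depends on \(f\). In contrast, if one circuit approximates within \(1/2\), using such observables, all real trigonometric polynomials that have degree at most one in each variable and are bounded by one, then \(L\ge\sqrt m/\pi\).
\end{theorem}

Appendix~\ref{app:bounded} contains the proof. It shows that, with high probability, a single shot of the circuit determines the values of all functions in \(\mathcal F_{m,D}\) at the input within \(\varepsilon\). The observable is a classical function of the measurement outcomes, and we do not claim that this function is efficiently computable. The lower bound concerns models in which only the readout depends on the target, as is the case in both of our constructions. Table~\ref{tab:resources} compares the resources.

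\begin{table*}[t]
\begin{ruledtabular}
\begin{tabular}{llllll}
Targets & Error & Circuit & Uploads per variable & Normalization & Reference\\
\colrule
All & \(0\) & Depends on \(f\) & \(2D\) & \(\le\sum_{\bm\omega}|c_{\bm\omega}|\) & \cite{Jing2026}\\
All & \(0\) & Depends on \(f\) & \(D\) & \(\ge\frac12(6/5)^{\lfloor m/3\rfloor}\) & Theorem~\ref{thm:complete}\\
\textbf{Symmetric} & \(0\) & Fixed & \(D\) & \(\le\binom{m+2D}{2D}\) & Theorem~\ref{thm:complete}\\
All & \(1/2\) & Fixed & \(\ge\sqrt m/\pi\) & \(1\) & Theorem~\ref{thm:bounded}\\
\textbf{Symmetric} & \(\varepsilon\) & Fixed & \(O(\varepsilon^{-1}\log^{2D+10}(m/\varepsilon))\) & \(1\) & Theorem~\ref{thm:bounded}\\
\end{tabular}
\end{ruledtabular}
\caption{\label{tab:resources}
Worst-case resources for targets in \(m\) variables that have degree \(D\) in each variable and are bounded by one. In the first row the target is an amplitude, and the normalization is the factor by which it is divided. In the other rows the target is an expectation value, and the normalization is the observable norm.}
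\end{table*}

\section{Conclusion}

This work characterizes the permutation-invariant outputs of QFMs up to a factor equal to the number of frequency orbits. Within that factor, arbitrary entangling layers can be replaced by identical one-point circuits attached to a small control register. For Pauli encoding with a fixed number of layers, symmetry lowers the observable norm needed for all bounded targets from exponential to polynomial. For a fixed circuit with a bounded readout, it lowers the number of layers from polynomial to polylogarithmic. It also permits a single ensemble with nearly optimal variance in every direction. These statements confirm the proposal of Ref.~\cite{Wang2026} in a basis-independent form, provided that the encoding and the ansatz are chosen appropriately.

Our results concern expressivity. They do not guarantee successful training, and they imply no quantum speedup, since Eq.~\eqref{eq:normal} is a classical formula of polynomial size for a fixed encoding. For \(L\le m\), our bounds on \(\log K_{S_m}\) differ by a factor of order \(\log(2m/L)\). We also do not know whether the number of layers in Eq.~\eqref{eq:layers} can be made independent of \(m\).

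\onecolumngrid
\appendix

\section{The overlap norm}
\label{app:overlap}

Fix a finite alphabet and let \(n=2L\). A \textit{circuit tensor} is an array
\begin{equation}
M(a_1,\ldots,a_n)=\langle u|P_{a_1}C_1P_{a_2}\cdots C_{n-1}P_{a_n}|v\rangle,
\end{equation}
where \(P_a=|a\rangle\langle a|\otimes I\) acts on a finite-dimensional space, \(u\) and \(v\) are unit vectors, and the \(C_l\) are contractions. For any contraction matrices \(A_l(a)\),
\begin{equation}
\label{eq:cb}
\Bigl\|\sum_{\bm a}M(\bm a)A_1(a_1)\cdots A_n(a_n)\Bigr\|\le1,
\end{equation}
because the sum is a compression of a product of the contractions \(\sum_aP_a\otimes A_l(a)\) and \(C_l\otimes I\). We use the Christensen--Sinclair theorem for diagonal algebras in the following form \cite{Christensen1987,ABP2019}: \textit{every array that satisfies Eq.~\eqref{eq:cb} for all contraction matrices of all sizes is a circuit tensor.} The spaces in that theorem can be taken finite-dimensional, by restricting to the spans of the finitely many vectors \(P_{a_l}C_l\cdots P_{a_n}v\).

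\medskip
\begin{restate}{Lemma}{lem:overlap}
The overlaps form the closed unit ball of a norm. If \(w\) has dual norm at most one, then \(|w^{\otimes m}(f)|\le\|f\|_Q\). For Pauli encoding, \(\|p\|_{\ov}=\|p\|_\infty\) and no workspace is needed.
\end{restate}

\begin{proof}
Call \(Z(\bm a)=\langle\xi|A_1(a_1)\cdots A_n(a_n)|\eta\rangle\) a \textit{test tensor} if all its vectors and matrices have norm at most one. Direct sums show that the test tensors form an absolutely convex set. By Eq.~\eqref{eq:cb} and its converse, the circuit tensors are the polar of this set under the pairing \(\sum_{\bm a}M(\bm a)Z(\bm a)\). Both sets contain the coordinate tensors. The circuit tensors are therefore compact and absolutely convex, and they span the space of arrays.

For \(\bm a\in\{1,\ldots,d\}^{2L}\), put
\[
e_{\bm a}(x)=\prod_{l=1}^Le^{ix\cdot\lambda^{(l)}_{a_l}}\,e^{-ix\cdot\lambda^{(l)}_{a_{2L+1-l}}}.
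\]
Expanding the encoding gates writes every overlap as \(\sum_{\bm a}M(\bm a)e_{\bm a}\) with \(M\) a circuit tensor. Conversely, given \(M\), dilate each \(C_l\) to a unitary using its own flag qubit, which starts and ends in \(|0\rangle\). Cutting the resulting product in the middle writes \(\sum_{\bm a}M(\bm a)e_{\bm a}\) as an overlap. The overlaps are thus the image of the circuit tensors under a surjective linear map, which proves the first claim.

Let \(\|w\|\le1\) and \(Z(\bm a)=w(e_{\bm a})\). Then \(Z\) lies in the polar of the circuit tensors. By the bipolar theorem, it is a limit of test tensors. Tensor products of contractions are contractions, so \(Z^{\otimes m}\) is a limit of test tensors for the alphabet \(\{1,\ldots,d\}^m\). A QFM with \(\|\hat O\|\le1\) defines a circuit tensor \(M\) for this larger alphabet, and \(w^{\otimes m}(f)\) is the pairing of \(M\) with \(Z^{\otimes m}\). Equation~\eqref{eq:cb} bounds its modulus by one, which proves the second claim.

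For Pauli encoding we use quantum signal processing \cite{Yu2022,Motlagh2024}: \textit{if a complex trigonometric polynomial \(p\) has degree at most \(L\) and \(\|p\|_\infty\le1\), there are \(2\times2\) unitaries with \(p(x)=\langle0|u_0R_Z(x)u_1\cdots R_Z(x)u_{2L}|0\rangle\).} Cut this product after \(L\) rotations and use \(R_Z(x)^\dagger=XR_Z(x)X\). This expresses \(p\) as an overlap of two single-qubit circuits with \(L\) layers. The reverse inequality \(\|p\|_\infty\le\|p\|_{\ov}\) is immediate.
\end{proof}

\section{Product decomposition}
\label{app:normal}

\subsection{A resolution of the identity}

The following lemma is a version of the Cauchy--Fantappi\`e--Leray formula for a balanced convex domain \cite{Leray1959,Andersson2004}. We include a proof because we need the exact constant and the positivity of the measure.

\begin{lemma}[Resolution of the identity]
\label{lem:leray}
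Let \(Y\) be a complex normed space of dimension \(s\). There is a probability measure on pairs \((p,w)\in Y\times Y^*\) with \(\|p\|,\|w\|\le1\) such that, for every \(m\) and every symmetric \(F\in Y^{\otimes m}\),
\begin{equation}
\label{eq:leray}
F=\binom{m+s-1}{m}\,\mathbb E\bigl[w^{\otimes m}(F)\,p^{\otimes m}\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Identify \(Y\) and \(Y^*\) with \(\mathbb C^s\), paired by \(w\cdot p=\sum_nw_np_n\). Suppose first that \(u(w)=\|w\|^2\) is smooth and has positive definite real Hessian away from zero. Using Wirtinger derivatives, define
\[
p(w)=\Bigl(\frac{\partial u}{\partial w_n}\Bigr)_{n=1}^s,\qquad
J(w)=\det\Bigl(\frac{\partial^2u}{\partial w_n\partial\bar w_{n'}}\Bigr)>0.
\]
Differentiating \(u(\zeta w)=|\zeta|^2u(w)\) gives \(w\cdot p(w)=u(w)\). The derivative of \(u\) in a direction \(h\) is \(2\Re(h\cdot p(w))\), and it is at most \(2\|w\|\|h\|\). Hence \(\|p(w)\|\le\|w\|\). Under positive scaling, \(p\) is homogeneous of degree one and \(J\) of degree zero. Let \(\mathbb E'\) denote expectation for the probability density proportional to \(e^{-u}J\), with \(p=p(w)\).

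Let \(G(w,p)=w^\alpha p^\beta e^{-w\cdot p}\) for multi-indices \(\alpha,\beta\), regarded as a holomorphic function on \(\mathbb C^{2s}\). Up to sign, \((\partial G/\partial w_n)\,dw_1\wedge\cdots\wedge dw_s\wedge dp_1\wedge\cdots\wedge dp_s\) is the exterior derivative of \(G\) times the same wedge product with \(dw_n\) omitted. On the graph \(p=p(w)\), the full wedge product is a constant multiple of \(J\) times Lebesgue measure. Apply Stokes' theorem on an annulus. The inner boundary term vanishes in the limit because the form has bounded coefficients near zero, and the outer one vanishes because of the factor \(e^{-u}\). We obtain
\[
\mathbb E'[w^\alpha p^{\beta+e_n}]=\alpha_n\,\mathbb E'[w^{\alpha-e_n}p^\beta],
\]
where \(e_n\) is the \(n\)th unit multi-index and the right side is zero if \(\alpha_n=0\). Iteration gives \(\mathbb E'[w^\alpha p^\beta]=\alpha!\,\delta_{\alpha\beta}\) whenever \(|\alpha|=|\beta|\). The multinomial theorem then yields \(\mathbb E'[P(w)(z\cdot p)^m]=m!\,P(z)\) for every homogeneous polynomial \(P\) of degree \(m\). A symmetric tensor is determined by the polynomial \(P(w)=w^{\otimes m}(F)\), so
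\[
\mathbb E'\bigl[w^{\otimes m}(F)\,p^{\otimes m}\bigr]=m!\,F .
\]
The radius \(r=\|w\|\) is independent of \(w/r\) and has density proportional to \(r^{2s-1}e^{-r^2}\). Thus \(\mathbb E'r^{2m}=(m+s-1)!/(s-1)!\), and the law of \((p/r,w/r)\) satisfies Eq.~\eqref{eq:leray}.

For a general norm, replace \(u\) by \(u_\epsilon(w)=\int u(gw)\rho_\epsilon(g)\,dg+\epsilon|w|^2\). Here \(|\cdot|\) is the Euclidean norm, and \(\rho_\epsilon\) is a smooth probability density on the complex matrices within distance \(\epsilon\) of the identity. Then \(u_\epsilon\) is the square of a norm of the kind just treated, and \(u_\epsilon\to u\) uniformly on the unit sphere. Any weak limit of the resulting measures proves the lemma.
\end{proof}

\subsection{The normal form}

\begin{restate}{Theorem}{thm:normal}
Equation~\eqref{eq:normal} holds with at most \(2N^2+1\) terms. One permutation-equivariant circuit outputs every real invariant \(f\) with \(\|\hat O\|\le N\|f\|_\times\), and \(\|f\|_\times\le\|f\|_Q\le N\|f\|_\times\).
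\end{restate}

\begin{proof}
The symmetric tensors form a space of dimension \(N\). By Lemma~\ref{lem:leray}, the identity on this space lies in the convex hull of the compact set of operators \(F\mapsto Nw^{\otimes m}(F)p^{\otimes m}\) with \(\|p\|_{\ov},\|w\|\le1\). These operators belong to a real vector space of dimension \(2N^2\). Carath\'eodory's theorem gives Eq.~\eqref{eq:normal}, and each \(p_t\) is an overlap by Lemma~\ref{lem:overlap}.

Pad the workspaces to a common size, and let \(u^{(l)}_{t,b}\) be the trainable gates of \(\psi_{t,b}\). After the control register is prepared, the layers \(\sum_{t,b}|t,b\rangle\langle t,b|\otimes(u^{(l)}_{t,b})^{\otimes m}\) produce the state in Eq.~\eqref{eq:hub}. They commute with permutations of the points, each point carrying its workspace. The observable in Eq.~\eqref{eq:hub} has norm \(N\max_t|\theta_t|\le N\|f\|_\times\) and expectation \(N\sum_t\pi_t\Re(\theta_tp_t^{\otimes m})=f\). Finally, every \(w\in Y^*\) extends with the same norm to all functions with spectrum in \(\Lambda\), so Lemma~\ref{lem:overlap} gives \(\|f\|_\times\le\|f\|_Q\).
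\end{proof}

\section{Completeness results}
\label{app:complete}

\subsection{General encodings}

\begin{restate}{Proposition}{prop:general}
For every encoding, \(\frac12\kappa^m\le K_{\mathcal S}\le N\kappa^m\).
\end{restate}

\begin{proof}
If \(\|w\|\le1\), then \(|w(p)|\le\kappa\|p\|_\infty\) on \(Y\). Applying this in one variable at a time gives
\begin{equation}
\label{eq:prodsup}
\|F\|_\times\le\kappa^m\|F\|_\infty,
\end{equation}
and Theorem~\ref{thm:normal} gives the upper bound. For the lower bound, choose \(p\in Y\) and \(w\) with \(\|p\|_\infty=\|w\|=1\) and \(w(p)=\kappa\). The real and imaginary parts of \(p^{\otimes m}\) are invariant and bounded by one. One of them has product norm at least \(\kappa^m/2\).
\end{proof}

\subsection{Pauli encoding}

\begin{restate}{Theorem}{thm:complete}
For Pauli encoding, Eqs.~\eqref{eq:upper}--\eqref{eq:lowersym} hold, and \(K_{S_m}=e^{o(m)}\) if and only if \(L=o(m)\).
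\end{restate}

\begin{proof}
Lemma~\ref{lem:overlap} gives \(\kappa=1\), so Eq.~\eqref{eq:upper} follows from Proposition~\ref{prop:general}.

\textit{Commuting contractions bound the cost.} Let \(T_1,\ldots,T_m\) be commuting contraction matrices, and define \(\Phi(f)=\sum_{\bm\omega}c_{\bm\omega}\prod_jT_j^{\omega_j+L}\). With \(z=e^{-ix}\), we have \(e^{-ix/2}R_Z(x)=\operatorname{diag}(z,1)\) and \(e^{-ix/2}R_Z(x)^\dagger=\operatorname{diag}(1,z)\). For a QFM with \(\|\hat O\|\le1\), the operator \(\Phi(f)\) therefore has the form in Eq.~\eqref{eq:cb}, with each \(A_l(a)\) a product of some of the \(T_j\). Hence \(\|\Phi(f)\|\le\|f\|_Q\). Now let \(P\) be a polynomial of degree at most \(2L\) in each variable with \(|P|\le1\) on the torus, and put \(F=\prod_jz_j^{-L}\,P(\bm z)\). Since \(\Phi(F)=P(T)\),
\begin{equation}
\label{eq:vn}
\max\bigl(\|\Re F\|_Q,\|\Im F\|_Q\bigr)\ge\tfrac12\|P(T)\|.
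\end{equation}
Both functions are bounded by one, and they are symmetric if \(P\) is.

\textit{No symmetry.} The Kaijser--Varopoulos polynomial
\[
q(z_1,z_2,z_3)=\tfrac15\bigl(z_1^2+z_2^2+z_3^2-2z_1z_2-2z_1z_3-2z_2z_3\bigr)
\]
has supremum one on the closed tridisc \cite{Varopoulos1974}. Following Holbrook \cite{Holbrook2001}, take unit vectors \(v_1,v_2,v_3\in\mathbb R^2\) at mutual angles \(2\pi/3\), and define \(A_j(\alpha,h,\beta)=(0,\alpha v_j,v_j\cdot h)\) on \(\mathbb C\oplus\mathbb C^2\oplus\mathbb C\). These contractions commute, any product of three of them vanishes, and \(\|q(A)\|=6/5\). For \(k\) divisible by three, put \(k/3\) such triples on separate tensor factors, and let \(Q\) be the product of the corresponding copies of \(q\). Then \(Q\) is homogeneous of degree \(2k/3\), and
\[
\|Q(A_1,\ldots,A_k)\|=(6/5)^{k/3}.
\]
Taking \(k=3\lfloor m/3\rfloor\) and \(P=Q\) in Eq.~\eqref{eq:vn} proves Eq.~\eqref{eq:lower0}.

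\textit{A symmetric polynomial.} Let \(k=3\lfloor\min(m,L/500)/3\rfloor\). We may assume \(k\ge3\). Set \(\rho=0.99\), \(n_0=498\), \(r=\rho^{1/k}\), and \(\zeta_n=re^{2\pi in/k}\) for \(1\le n\le k\). Define the polynomials
\begin{gather*}
h_n(z)=\frac1k\sum_{a=0}^{k-1}(z/\zeta_n)^a,\qquad
g_n(z)=\rho^2h_n(z)^2\,\frac{(1+z^k)^2}{4},\qquad
g_0(z)=\frac{(1-z^k)^2}{4},\\
b(y)=\frac{y-\rho}{1-\rho y}\cdot\frac{1-(\rho y)^{n_0}}{1+\rho^{n_0}}.
\end{gather*}
On the unit circle, \(|b|\le1\), and Parseval's identity on \(\mathbb Z_k\) gives \(\sum_n|h_n|^2=k^{-1}\sum_ar^{-2a}\le\rho^{-2}\). Thus \(\sum_{n=0}^k|g_n|\le1\) there. For \(1\le n,j\le k\), we have \(h_n(\zeta_j)=\delta_{nj}\). It follows that \(g_n(\zeta_j)=0\) for \(j\ne n\), and \(g_n(\zeta_n)=\rho^2(1+\rho)^2/4\ge\rho^3\). Summing over all injections \(\sigma:\{1,\ldots,k\}\to\{1,\ldots,m\}\), define
\[
P(\bm z)=\sum_\sigma Q\bigl(b(z_{\sigma(1)}^k),\ldots,b(z_{\sigma(k)}^k)\bigr)
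\prod_{n=1}^kg_n(z_{\sigma(n)})\prod_{j\notin\operatorname{im}\sigma}g_0(z_j).
\]
This polynomial is symmetric, and its degree in each variable is at most \((2n_0+4)k=1000k\le2L\). On the torus, \(|P|\le\prod_j\sum_{n=0}^k|g_n(z_j)|\le1\).

Evaluate \(P\) at the commuting contractions
\[
T_j=e^{2\pi ij/k}(r+A_j)(1+rA_j)^{-1}\quad(j\le k),\qquad T_j=e^{i\pi/k}I\quad(j>k).
\]
For \(j>k\), we have \(g_0(T_j)=I\) and \(g_n(T_j)=0\) for \(n\ge1\). Only permutations \(\sigma\) of \(\{1,\ldots,k\}\) therefore contribute. For \(j\le k\), the relations \(b(\rho)=0\) and \(b'(\rho)=(1-\rho^{n_0})/(1-\rho^2)\) show that \(b(T_j^k)\) equals \(\beta A_j\) plus a multiple of \(A_j^2\), where
\[
\beta=kr^{k-1}(1-r^2)\,\frac{1-\rho^{n_0}}{1-\rho^2}\ge\rho(1-\rho^{n_0}).
\]
Here we used \(k(1-r^2)\ge1-r^{2k}\). Any product of more than \(2k/3\) of the \(A_j\) vanishes. In each term we may thus replace \(b(T_j^k)\) by \(\beta A_j\) and \(g_n(T_j)\) by the scalar \(g_n(\zeta_j)\). Only the identity permutation survives, and
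\[
\|P(T)\|\ge\Bigl[\tfrac65\,\rho^{11}(1-\rho^{n_0})^2\Bigr]^{k/3}\ge1.05^{k/3},
\]
since \(\rho^{11}>0.895\) and \(\rho^{n_0}<0.007\). Equation~\eqref{eq:vn} now proves Eq.~\eqref{eq:lowersym}.

If \(L=o(m)\), then \(\log\binom{m+2L}{2L}\le2L\log[e(m+2L)/(2L)]=o(m)\). Otherwise, Eq.~\eqref{eq:lowersym} is exponential in \(m\) along a subsequence.
\end{proof}

\section{Coefficient variance results}
\label{app:variance}

\begin{restate}{Corollary}{cor:ensemble}
The random Hadamard test satisfies \(\Var\mathcal L(f)\ge V_{\max}(\mathcal L)/(2N^2)\) for every \(\mathcal L\).
\end{restate}

\begin{proof}
Write \(g_t=p_t^{\otimes m}\). Averaging over \(\vartheta\) shows that \(\mathcal L(f)\) has mean zero and variance \(\frac14\sum_t\pi_t(|\mathcal L(g_t)|^2+|\mathcal L(\bar g_t)|^2)\). Let \(F\) be real and invariant with \(\|F\|_\times\le1\). Equation~\eqref{eq:normal} and the Cauchy--Schwarz inequality give \(|\mathcal L(F)|^2\le N^2\sum_t\pi_t|\mathcal L(g_t)|^2\). The complex conjugate of Eq.~\eqref{eq:normal} gives the same bound with \(\bar g_t\). Add the two bounds and use \(\|F\|_\times\le\|F\|_Q\).
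\end{proof}

\begin{restate}{Corollary}{cor:rate}
We have \(e^{-mI(\tau)}/(4N)\le V_{\max}(a_{\bm\nu})/|[\bm\nu]|\le N^2e^{-mI(\tau)}\). Moreover, \(I(\tau)>0\) unless \(\tau\) is concentrated on a single \(H\)-orbit of size one.
\end{restate}

\begin{proof}
For \(p\in Y\), the coefficient \(\hat p_\lambda\) is constant on each \(H\)-orbit. Counting the elements of \([\bm\nu]\) gives
\[
\frac{|a_{\bm\nu}(p^{\otimes m})|^2}{|[\bm\nu]|}
=\frac{m!}{\prod_o(m\tau(o))!}\prod_oq_p(o)^{m\tau(o)}
=P_\tau\exp\Bigl(-m\sum_o\tau(o)\log\frac{\tau(o)}{q_p(o)}\Bigr).
\]
Here \(P_\tau\) is the probability that \(m\) independent samples from \(\tau\) have type \(\tau\). This type is the most likely of the \(N\) possible types, so \(1/N\le P_\tau\le1\) \cite[Sec.~11.1]{Cover2006}. Equation~\eqref{eq:normal} now gives the upper bound. For the lower bound, take a minimizing \(p\). The real and imaginary parts of \(p^{\otimes m}\) have cost at most one, and one of them has a symmetrized coefficient of modulus at least \(|a_{\bm\nu}(p^{\otimes m})|/2\).

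The sum \(\sum_oq_p(o)\) is the mean of \(|p|^2\), which is at most one. Hence \(I(\tau)\ge0\), and equality requires \(q_p=\tau\). In that case the nonnegative trigonometric polynomial \(1-|p|^2\) has mean zero, so \(|p|\equiv1\). If \(p\) had two distinct frequencies, the two extreme ones in a generic direction would produce a nonconstant term in \(|p|^2\). Thus \(p\) has a single frequency, which must be fixed by \(H\).
\end{proof}

In both proofs, the upper bounds on \(V_{\max}\) use only \(\|F\|_\times\le1\). For Pauli encoding, Eq.~\eqref{eq:prodsup} shows that this holds for every invariant \(F\) with \(\|F\|_\infty\le1\).

In the example with \(L=1\) and \(B_m\), we have \(p=\alpha+\beta\cos x\) and \(q_p=(|\alpha|^2,|\beta|^2/2)\). Also \(\|p\|_\infty^2\ge|\alpha|^2+|\beta|^2\), with equality when \(\bar\alpha\beta\) is imaginary. This gives \(I(\tau)=(k/m)\log2\). For 2-design layers in dimension \(n=2^m\), Refs.~\cite{Mhiri2025,Wang2026} give, for \(k\ge1\) and \(\|\hat O\|\le1\),
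\[
\frac{\Var(a_{\bm\nu})}{|[\bm\nu]|}
=\frac{n\operatorname{Tr}\hat O^2-(\operatorname{Tr}\hat O)^2}{n(n^2-1)}\cdot\frac{2^{m-k}}{n(n+1)}\le2^{-k}4^{-m}.
\]

\section{Stability of symmetric polynomials}
\label{app:stability}

In this appendix, \(Y\) is the space of complex trigonometric polynomials of degree at most \(D\), with the supremum norm \(\|\cdot\|\). Its dimension is \(s=2D+1\), and \(|\cdot|\) is the Euclidean norm of the coefficients. Constants \(c\) depend only on \(D\) and may change from line to line.

\subsection{Almost holomorphic functions}

\begin{lemma}[Polynomial correction]
\label{lem:dbar}
Let \(k\ge1\), and let \(G\) be locally Lipschitz on \(Y\) with \(G(\zeta p)=\zeta^kG(p)\) for all \(\zeta\in\mathbb C\). Suppose that \(|\bar\partial G(p)|\le b\|p\|^{k-1}\) almost everywhere. Then there is a homogeneous polynomial \(R\) of degree \(k\) with \(|G-R|\le ck^{s+1}b\) on the unit ball.
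\end{lemma}

\begin{proof}
We use H\"ormander's estimate \cite[Theorem~4.4.2]{Hormander1990}: \textit{if \(\varphi\) is plurisubharmonic on \(\mathbb C^s\) and \(g\) is a \(\bar\partial\)-closed \((0,1)\)-form with \(\int|g|^2e^{-\varphi}<\infty\), then \(\bar\partial u=g\) has a solution with \(\int|u|^2e^{-\varphi}(1+|p|^2)^{-2}\le\int|g|^2e^{-\varphi}\).} Apply it with \(\varphi=\|p\|^2\) and \(g=\bar\partial G\). Then \(G-u\) is entire. Replace \(u\) by its \(k\)th Fourier component under \(p\mapsto e^{it}p\), which does not increase the weighted norm. Now \(R=G-u\) is a homogeneous polynomial of degree \(k\), and \(u\) is locally Lipschitz and homogeneous.

Let \(A\) be the mean of \(|u|^2\) over \(\|p\|=1\) for the cone measure. In polar coordinates, Jensen's inequality bounds the left side of the estimate below by \(A\,(k+s-1)!/(ck^2)\). The right side is at most \(cb^2(k+s-2)!\). Thus \(A\le ckb^2\).

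Fix \(p\) in the unit ball, and let \(\mathcal B\) be the Euclidean ball of radius \(1/k\) about it. On \(\mathcal B\) the norm is at most \(1+c/k\), so \(\int_{\mathcal B}|u|^2\le cA\) and \(|\bar\partial u|\le cb\). Apply the Cauchy--Pompeiu formula on each complex line through \(p\) and average, first for mollifications of \(u\) and then in the limit. This gives
\[
|u(p)|\le\frac{1}{\operatorname{vol}\mathcal B}\int_{\mathcal B}|u|+\frac ck\sup_{\mathcal B}|\bar\partial u|\le ck^s\sqrt A+cb\le ck^{s+1}b. \qedhere
\]
\end{proof}

\subsection{Proof of the stability theorem}

\begin{restate}{Theorem}{thm:stability}
If the total phases of \(\bm x\) and \(\bm x'\), and their power sums up to order \(C\ell^3\), differ by at most \(\delta=\varepsilon/(C\ell^{2D+3})\), then \(|f(\bm x)-f(\bm x')|\le\varepsilon\) for all \(f\in\mathcal F_{m,D}\).
\end{restate}

\begin{proof}
A homogeneous polynomial \(R\) of degree \(k\) on \(Y\) defines a linear functional on symmetric functions of \(k\) variables through \(\langle R,p^{\otimes k}\rangle=R(p)\). Equations~\eqref{eq:normal} and~\eqref{eq:prodsup} give
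\begin{equation}
\label{eq:pairing}
|\langle R,F\rangle|\le(k+1)^{2D}\,\|F\|_\infty\sup_{\|p\|\le1}|R(p)|.
\end{equation}
Put \(\chi(p)=\prod_jp(x_j)\) and \(\chi'(p)=\prod_jp(x'_j)\), so that \(f(\bm x')-f(\bm x)=\langle\chi'-\chi,f\rangle\).

Let \(r=\lceil C_1\ell\rceil\). We will choose \(C_1\) large in terms of \(D\), and then \(C\) large in terms of \(C_1\) and \(D\). The constants \(c\) depend on neither choice. Set
\begin{gather*}
\bar k=(4D+1)r,\qquad \gamma=\frac1{100D\bar k},\qquad h=\frac{\gamma}{\log(4(3m+r+1))},\qquad \eta=\frac h{5D},\\
a_*=\Bigl\lceil\eta^{-1}\bigl(r+\log(2m/\eta)\bigr)\Bigr\rceil,\qquad \delta_0=3D(a_*\delta+e^{-r}).
\end{gather*}
Then \(2D\le a_*=O(\ell^3)\). We may thus assume \(a_*\le C\ell^3\) and \(4D\delta\le\delta_0\le1\).

\textit{Step 1: a small set of points controls the others.} The real trigonometric polynomials of degree at most \(2D\) form a space of dimension \(4D+1\). Among the evaluation functionals at the \(x_j\), choose a basis of their span with maximal volume. By Cramer's rule, each of the functionals is a combination of this basis with coefficients in \([-1,1]\). Such a basis is called a barycentric spanner \cite{Awerbuch2008}. Remove its indices and repeat on the remaining ones, for \(r\) rounds or until none remain. Let \(J\) be the set of removed indices and \(k=|J|\), so that \(1\le k\le\min(m,\bar k)\). Define
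\[
\chi_J(p)=\prod_{j\in J}p(x_j),\qquad \chi_{J^c}(p)=\prod_{j\notin J}p(x_j),\qquad \mu(p)=\min_{j\notin J}\frac{|p(x_j)|}{\|p\|},
\]
with \(\mu=1\) if \(J\) contains every index.

Suppose that \(\|p\|=1\) and \(\mu(p)\le3/4\). The polynomial \(q=1-|p|^2\) takes values in \([0,1]\), and \(q(x_j)\ge7/16\) for some \(j\notin J\). That index was present in every round, so the values of \(q\) on each of the \(r\) spanners sum to at least \(7/16\). Thus \(\sum_{j\in J}q(x_j)\ge2r/5\). The sums of \(q\) over \(\bm x\) and \(\bm x'\) differ by at most \(4D\delta\le1\). Since \(|p|^2\le e^{-q}\), we conclude that
\begin{equation}
\label{eq:small}
\|p\|=1,\ \mu(p)\le\tfrac34\quad\Longrightarrow\quad|\chi(p)|\le|\chi_J(p)|\le e^{-r/5},\qquad|\chi'(p)|\le2e^{-r/5}.
\end{equation}

\textit{Step 2: polynomials without zeros near the real axis.} Suppose that \(p\in Y\) has no zero with \(|\Im x|<\eta\). Then \(p\) is a constant times \(e^{inx}\), with \(|n|\le D\), times at most \(2D\) factors \(1-\alpha e^{\pm ix}\) with \(|\alpha|\le e^{-\eta}\). Expand the logarithms of these factors in power series. The power sums differ by at most \(\delta\) up to order \(a_*\), and by at most \(2m\) beyond it. Hence \(\chi'(p)/\chi(p)=e^z\) with
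\[
|z|\le D\delta+2D\bigl(a_*\delta+2me^{-\eta a_*}/\eta\bigr)\le\delta_0 .
\]
Define \(\Gamma=(\chi'-\chi)/\chi_{J^c}\). It is holomorphic where \(\mu>0\) and homogeneous of degree \(k\). For the polynomials of this step,
\begin{equation}
\label{eq:good}
|\Gamma(p)|=|\chi_J(p)|\,|e^z-1|\le2\delta_0|\chi_J(p)|.
\end{equation}

\textit{Step 3: removing the condition on the zeros.} Let \(\|p\|=1\) and \(\mu(p)\ge1/4\). For complex \(\xi\) with \(|\xi|\le2\gamma\), put \(p_\xi(x)=p(x+\xi)\). Taylor's formula and Bernstein's inequality give \(\|p_\xi-p\|\le e^{1/(50\bar k)}-1\). Thus \(\|p_\xi\|^k\le2\), \(\|p_\xi\|\le1.03\), and \(|p_\xi(x_j)|\ge1/5\) for \(j\notin J\). It follows that \(\xi\mapsto\Gamma(p_\xi)\) is holomorphic and bounded by \(e^{3m}\) on this disc.

The zeros of \(p\) lie on at most \(2D\) horizontal lines. Since \(h>4D\eta\), there are heights \(y_-\in[-h,0)\) and \(y_+\in(0,h]\) such that Step 2 applies to \(p_\xi\) whenever \(\Im\xi=y_\pm\). Apply the maximum principle to
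\[
\Gamma(p_\xi)\exp\bigl(1-\cosh(\xi/h)\bigr)
\]
on the rectangle \(|\Re\xi|\le\gamma\), \(y_-\le\Im\xi\le y_+\). There \(\Re\cosh(\xi/h)\ge\frac12\cosh(\Re\xi/h)\). The exponential factor equals one at zero. Its modulus is at most \(e\) on the horizontal sides and at most \(\exp(1-e^{\gamma/h}/4)=e^{-3m-r}\) on the vertical sides. Equation~\eqref{eq:good} therefore gives
\[
|\Gamma(p)|\le2e\,\delta_0\max_{|\xi|\le2\gamma}|\chi_J(p_\xi)|+e^{-r}.
\]
The maximum is at most \(2\). If also \(\mu(p)\le1/2\), then \(\mu(p_\xi)\le3/4\), and Eq.~\eqref{eq:small} bounds the maximum by \(2e^{-r/5}\). On the unit sphere we have shown that
\begin{equation}
\label{eq:gamma}
|\Gamma|\le11\delta_0+e^{-r}\quad\text{if }\mu\ge\tfrac14,\qquad\qquad
|\Gamma|\le12e^{-r/5}\quad\text{if }\tfrac14\le\mu\le\tfrac12 .
\end{equation}

\textit{Step 4: reduction to \(k\) variables.} Let \(\phi\) be the piecewise linear function that equals zero on \([0,1/4]\) and one on \([1/2,1]\). Put \(G=\phi(\mu)\Gamma\), extended by zero. The function \(\mu\) is invariant under complex scaling, and its gradient is at most \(c/\|p\|\) almost everywhere, uniformly in \(m\). Since \(\bar\partial G=\Gamma\,\bar\partial(\phi\circ\mu)\), Eq.~\eqref{eq:gamma} shows that Lemma~\ref{lem:dbar} applies with \(b=ce^{-r/5}\). We obtain a homogeneous polynomial \(R\) of degree \(k\) such that, on the unit ball,
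\[
|G-R|\le cm^{s+1}e^{-r/5},\qquad |R|\le33Da_*\delta+cm^{s+1}e^{-r/5}.
\]
Consider the homogeneous polynomial of degree \(m\) given by
\[
\Delta=\chi'-\chi-R\chi_{J^c}=(G-R)\chi_{J^c}+\bigl(1-\phi(\mu)\bigr)(\chi'-\chi).
\]
By Eq.~\eqref{eq:small}, it satisfies \(|\Delta|\le cm^{s+1}e^{-r/5}\) on the unit ball.

Let \(f_J\) be the symmetric function of \(k\) variables obtained from \(f\) by fixing the other variables at \(x_j\), \(j\notin J\). Then \(\|f_J\|_\infty\le1\), and \(\langle R\chi_{J^c},f\rangle=\langle R,f_J\rangle\), as one checks on the spanning set \(f=p^{\otimes m}\). Apply Eq.~\eqref{eq:pairing} once with \(k\) variables and once with \(m\) variables:
\[
|f(\bm x')-f(\bm x)|\le|\langle R,f_J\rangle|+|\langle\Delta,f\rangle|
\le33D(\bar k+1)^{2D}a_*\delta+cm^{2D+s+1}e^{-r/5}.
\]
For large \(C_1\), the second term is at most \(\varepsilon/2\). The first term is \(O(\ell^{2D+3}\delta)\), which is at most \(\varepsilon/2\) for large \(C\).
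\end{proof}

\section{Observables of norm one}
\label{app:bounded}

\begin{restate}{Theorem}{thm:bounded}
One permutation-equivariant circuit with \(O(\varepsilon^{-1}\log^{2D+10}(m/\varepsilon))\) layers approximates all of \(\mathcal F_{m,D}\) within \(\varepsilon\) with observables of norm at most one. Without symmetry, error \(1/2\) requires \(L\ge\sqrt m/\pi\), already for degree one.
\end{restate}

\begin{proof}
\textit{Upper bound.} Apply Theorem~\ref{thm:stability} with accuracy \(\varepsilon/2\). It requires \(O(\ell^3)\) power sums and a precision \(\delta\) with \(1/\delta=O(\ell^{2D+3}/\varepsilon)\).

Let \(S=\sum_j\cos(ax_j)\) and \(t>0\). Truncate the exponential series of \(e^{it\cos ax}\) at order \(O(t+\log m)\) and rescale. This gives a trigonometric polynomial \(p\) of degree \(O(a(t+\ell))\) with \(\|p\|_\infty\le1\) and \(|p^{\otimes m}(\bm x)-e^{itS}|\le0.01\). By Lemma~\ref{lem:overlap}, the Hadamard test for \(p\) uses as many layers as this degree. Repeating it \(O(\ell)\) times with \(\vartheta=0\) and \(\vartheta=\pi/2\) determines \(tS\) modulo \(2\pi\) within \(1/2\). By Hoeffding's inequality, the failure probability can be made smaller than any fixed power of \(\varepsilon/m\).

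Use the values \(t=2^n/m\), \(n=0,1,\ldots\), up to the first one with \(t\ge2/\delta\). The first value determines \(S/m\) without ambiguity, because \(|S|\le m\). Each later value is disambiguated by the preceding one, because \(2\cdot\frac12+\frac12<\pi\). The last value determines \(S\) within \(\delta/4\). Treat \(\sum_j\sin(ax_j)\) in the same way. For the total phase, use \(p=e^{itx}\) with \(t=2^n\).

Run all these tests in succession, swapping fresh qubits into the data registers between them. Each test is permutation-equivariant. There are \(O(\ell^4)\) phases to estimate, so the total failure probability can be made at most \(\varepsilon/4\). The number of layers is
\[
\sum_{a\le O(\ell^3)}\ \sum_tO(\ell)\cdot O\bigl(a(t+\ell)\bigr)=O(\ell^7/\delta)=O(\ell^{2D+10}/\varepsilon).
\]
For each list of outcomes, choose an input \(\hat{\bm x}\) whose collective statistics are within \(\delta/2\) of the estimates, or choose \(\hat{\bm x}=\bm0\) if there is none. Let \(\hat O\) take the value \(f(\hat{\bm x})\) on that list. Then \(\|\hat O\|\le1\). When all estimates succeed, the true input is a valid choice, so the statistics of \(\hat{\bm x}\) and \(\bm x\) differ by at most \(\delta\). Theorem~\ref{thm:stability} gives \(|f(\hat{\bm x})-f(\bm x)|\le\varepsilon/2\) for all \(f\in\mathcal F_{m,D}\). The expectation of \(\hat O\) is therefore within \(\varepsilon/2+2\cdot\varepsilon/4=\varepsilon\) of \(f(\bm x)\).

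\textit{Lower bound.} The state of a circuit with \(L\) layers is \(\Psi(\bm x)=\sum_{\bm\alpha}\Psi_{\bm\alpha}e^{-i\bm\alpha\cdot\bm x}\), where \(|\alpha_j|\le L/2\) and \(\sum_{\bm\alpha}\|\Psi_{\bm\alpha}\|^2=1\). Draw \(\bm x\in[0,4\pi]^m\) and \(\bm\sigma\in\{\pm1\}^m\) uniformly, and put \(\bm x'=\bm x+\pi\bm\sigma/m\). Parseval's identity gives
\[
\mathbb E\|\Psi(\bm x')-\Psi(\bm x)\|^2\le\frac{\pi^2}{m^2}\sum_{\bm\alpha}\|\Psi_{\bm\alpha}\|^2\,\mathbb E(\bm\alpha\cdot\bm\sigma)^2\le\frac{\pi^2L^2}{4m}.
\]
Fix \(\bm x\) and \(\bm\sigma\) for which the distance between the two states is at most \(\pi L/(2\sqrt m)\). The target \(f(\bm y)=\cos(\bm\sigma\cdot(\bm y-\bm x))\) equals \(1\) at \(\bm x\) and \(-1\) at \(\bm x'\). An approximation within \(1/2\) must change by at least one between these inputs. An observable of norm at most one changes by at most \(\pi L/\sqrt m\), so \(L\ge\sqrt m/\pi\).
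\end{proof}

\twocolumngrid
\begin{thebibliography}{99}

\bibitem{Larocca2022} M. Larocca, F. Sauvage, F. M. Sbahi, G. Verdon, P. J. Coles, and M. Cerezo, Group-invariant quantum machine learning, PRX Quantum \textbf{3}, 030341 (2022).

\bibitem{Meyer2023} J. J. Meyer, M. Mularski, E. Gil-Fuster, A. A. Mele, F. Arzani, A. Wilms, and J. Eisert, Exploiting symmetry in variational quantum machine learning, PRX Quantum \textbf{4}, 010328 (2023).

\bibitem{Nguyen2024} Q. T. Nguyen \textit{et al.}, Theory for equivariant quantum neural networks, PRX Quantum \textbf{5}, 020328 (2024).

\bibitem{Perez2020} A. P\'erez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Data re-uploading for a universal quantum classifier, Quantum \textbf{4}, 226 (2020).

\bibitem{Schuld2021} M. Schuld, R. Sweke, and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A \textbf{103}, 032430 (2021).

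\bibitem{Mhiri2025} H. Mhiri, L. Monbroussou, M. Herrero-Gonz\'alez, S. Thabet, E. Kashefi, and J. Landman, Constrained and vanishing expressivity of quantum Fourier models, Quantum \textbf{9}, 1847 (2025).

\bibitem{Sulimov2026} P. Sulimov and C. Lehmann, Hidden selection rules and amplitude ceilings in quantum Fourier models, arXiv:2611.01314.

\bibitem{Wang2026} L. Wang, A. Lisser, S. Sreekumar, and Z. Toffano, Fourier symmetrization for geometric quantum machine learning, arXiv:2610.01874.

\bibitem{Schatzki2024} L. Schatzki, M. Larocca, Q. T. Nguyen, F. Sauvage, and M. Cerezo, Theoretical guarantees for permutation-equivariant quantum neural networks, npj Quantum Inf. \textbf{10}, 12 (2024).

\bibitem{Kazi2023} S. Kazi, M. Larocca, and M. Cerezo, On the universality of \(S_n\)-equivariant \(k\)-body gates, arXiv:2303.00728.

\bibitem{Anschuetz2023} E. R. Anschuetz, A. Bauer, B. T. Kiani, and S. Lloyd, Efficient classical algorithms for simulating symmetric quantum systems, Quantum \textbf{7}, 1189 (2023).

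\bibitem{Chang2026} S. Y. Chang, M. Larocca, and M. Cerezo, Practical framework for simulating permutation-equivariant quantum circuits, arXiv:2603.13072.

\bibitem{Yu2022} Z. Yu, H. Yao, M. Li, and X. Wang, Power and limitations of single-qubit native quantum neural networks, in \textit{Advances in Neural Information Processing Systems 35} (2022).

\bibitem{Motlagh2024} D. Motlagh and N. Wiebe, Generalized quantum signal processing, PRX Quantum \textbf{5}, 020368 (2024).

\bibitem{Rossi2022} Z. M. Rossi and I. L. Chuang, Multivariable quantum signal processing (M-QSP): prophecies of the two-headed oracle, Quantum \textbf{6}, 811 (2022).

\bibitem{Jing2026} M. Jing, X. Wang, Z. Yu, and L. Zhang, Multivariate quantum signal processing with optimal query complexity, arXiv:2610.03393.

\bibitem{CWang2026} C. Wang, X.-N. Zhuang, M. Dou, Z.-Y. Chen, and G.-P. Guo, Multivariate quantum signal processing on commuting Hermitian operators, arXiv:2612.38137.

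\bibitem{Christensen1987} E. Christensen and A. M. Sinclair, Representations of completely bounded multilinear operators, J. Funct. Anal. \textbf{72}, 151 (1987).

\bibitem{ABP2019} S. Arunachalam, J. Bri\"et, and C. Palazuelos, Quantum query algorithms are completely bounded forms, SIAM J. Comput. \textbf{48}, 903 (2019).

\bibitem{Christandl2009} M. Christandl, R. K\"onig, and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. \textbf{102}, 020504 (2009).

\bibitem{Harrow2013} A. W. Harrow, The church of the symmetric subspace, arXiv:1308.6595.

\bibitem{Leray1959} J. Leray, Le calcul diff\'erentiel et int\'egral sur une vari\'et\'e analytique complexe (Probl\`eme de Cauchy III), Bull. Soc. Math. France \textbf{87}, 81 (1959).

\bibitem{Andersson2004} M. Andersson, M. Passare, and R. Sigurdsson, \textit{Complex Convexity and Analytic Functionals} (Birkh\"auser, Basel, 2004).

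\bibitem{Finski2022} S. Finski, Submultiplicative norms and filtrations on section rings, arXiv:2210.03039.

\bibitem{Dimant2019} V. Dimant, D. Galicer, and J. T. Rodr\'iguez, The polarization constant of finite dimensional complex spaces is one, arXiv:1908.08107.

\bibitem{Varopoulos1974} N. Th. Varopoulos, On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory, J. Funct. Anal. \textbf{16}, 83 (1974), including the addendum with S. Kaijser.

\bibitem{Rudin1959} W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. \textbf{10}, 855 (1959).

\bibitem{Shin2023} S. Shin, Y. S. Teo, and H. Jeong, Exponential data encoding for quantum supervised learning, Phys. Rev. A \textbf{107}, 012422 (2023).

\bibitem{Zaheer2017} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov, and A. J. Smola, Deep sets, in \textit{Advances in Neural Information Processing Systems 30} (2017).

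\bibitem{Eldredge2018} Z. Eldredge, M. Foss-Feig, J. A. Gross, S. L. Rolston, and A. V. Gorshkov, Optimal and secure measurement protocols for quantum sensor networks, Phys. Rev. A \textbf{97}, 042337 (2018).

\bibitem{Kitaev1995} A. Yu. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026.

\bibitem{Holbrook2001} J. A. Holbrook, Schur norms and the multivariate von Neumann inequality, Oper. Theory Adv. Appl. \textbf{127}, 375 (2001).

\bibitem{Cover2006} T. M. Cover and J. A. Thomas, \textit{Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006).

\bibitem{Hormander1990} L. H\"ormander, \textit{An Introduction to Complex Analysis in Several Variables}, 3rd ed. (North-Holland, Amsterdam, 1990).

\bibitem{Awerbuch2008} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. Syst. Sci. \textbf{74}, 97 (2008).

\end{thebibliography}

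\end{document}
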